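\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pco}{\mathbb P}
\newcommand{\ba}{\mathbf a}
\newcommand{\bx}{\mathbf x}
\newcommand{\be}{\mathbf e}
\newcommand{\bB}{\mathbf B}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{\bf Stable Coexistence beyond May's Bound\\ from Designed Signs and Power-law Abundances}
\author{Claude}
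\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully connected Lotka--Volterra communities whose interaction signs are prescribed and whose interaction strengths are random and of order one. For every large number $n$ of species, we construct a sign pattern and abundances $x_i\asymp i^{-\gamma}$ such that, for independent strengths uniform on $[0,1]$, the Jacobian at the equilibrium $\bx$ is Hurwitz with probability bounded below independently of $n$. The probability can be brought arbitrarily close to one by prescribing the interactions within a core of bounded size, and no species outside the core needs self-regulation. This second statement holds for every bounded strength distribution with coefficient of variation less than $2/\pi$. The networks have asymptotically the same proportions of interaction types as a random network. When the growth rates also have independent uniform magnitudes, we obtain networks that coexist stably with probability at least $e^{-Cn\log n}$. A rearrangement of the same interactions leaves stable coexistence possible but lowers its probability to at most $e^{-cn^2\log n}$.
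\end{abstract}

\section{Introduction}

The signs of the interactions in an ecological community are much easier to observe than their strengths. It is therefore natural to ask how much the signs determine about stable coexistence. This paper shows that suitably arranged signs, combined with a fixed hierarchy of abundances, can stabilize a community of any size, even though all pairs of species interact with random strengths of order one.

We work with the generalized Lotka--Volterra system $\dot\bx=\diag(\bx)(\ba-\bB\bx)$ on $n$ species. Its Jacobian at a positive equilibrium $\bx$ is $-\diag(\bx)\bB$. May's bound \cite{May} concerns equal abundances and independent centered interactions of standard deviation $s$. Stability then requires self-regulation $b_{ii}$ of order $s\sqrt n$. Changing the proportions of competition, mutualism and predation changes the threshold, but it still grows with $n$ \cite{AT}; see also \cite{BMA} on the need for widespread self-regulation. Abundances drawn from a fixed distribution were found in \cite{GGRA} not to move the threshold. Numerical work shows that unequal response rates can stabilize finite systems \cite{Duthie}, and sparse, locally tree-like predator--prey networks can be stable at every size \cite{MCN,VNC}.

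Meng, Horv\'at, Modes and Haas \cite{Meng} proposed studying each network separately. They fixed the sign pattern $\sigma$ of $(\ba,\bB)$, drew all magnitudes uniformly from $[0,1]$, and estimated the probability $\Pco(\sigma)$ of a feasible stable equilibrium for $n\leq5$. They found impossible ecologies, for which $\Pco(\sigma)=0$. They also found that rearranging a fixed set of interactions can change $\Pco(\sigma)$ by many orders of magnitude. The first finding was pursued in \cite{Strata} and by \c{C}elik, Isoldi, Portakal and Zucal \cite{CIPZ}, who settled the four-species case and gave infinite families of impossible ecologies. We consider the opposite extreme, and ask how favorable a large sign pattern can be.

Our first contribution is Theorem~\ref{thm:main}. For every large $n$, there are a sign pattern and abundances $x_i\asymp i^{-\gamma}$, both fixed before the strengths are drawn, such that $-\diag(\bx)\bB$ is Hurwitz with probability bounded away from zero. All $n^2$ magnitudes, including the diagonal ones, are independent and uniform on $[0,1]$. As in \cite{GGRA}, the equilibrium is prescribed, so the growth rates are $\ba=\bB\bx$. If the interactions among a bounded number of species are also prescribed, the probability is as close to one as we wish, and only those species need to regulate themselves. In this form the result holds for every bounded strength distribution with coefficient of variation less than $2/\pi$. To our knowledge, no family of fully connected networks was previously known to stay stable under independent strengths of fixed variance and bounded self-regulation.

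Our second contribution, Theorem~\ref{thm:prob}, concerns the model of \cite{Meng}, in which the growth rates are random too. We obtain networks with $\Pco(\sigma)\geq e^{-Cn\log n}$. If at most nine tenths of the species grow on their own, the same interactions can be rearranged into a possible ecology with $\Pco(\sigma')\leq e^{-cn^2\log n}$. Thus the arrangement changes the order of growth of $-\log\Pco$, even among possible ecologies.

The proof rests on two known principles. The first, due to Fisher and Fuller \cite{FF}, is that separating time scales reduces stability to conditions on successive Schur complements. In our networks, feedback through the abundant species supplies the regulation that the rare species lack. The second is that independent noise of variance $\nu^2$ leaves a matrix $Z$ invertible when $\nu\|Z^{-1}\|_F<1$; see \cite{BC} for such results for deformed i.i.d.\ matrices. The main task is to arrange the signs so that this inequality holds throughout the right half-plane. There is little room: every invertible $\pm1$ matrix has $\|Z^{-1}\|_F\geq1$, and uniform strengths require a value below $\sqrt3$. Our construction comes arbitrarily close to the bound $\pi/2$, or does better.

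Section~\ref{sec:model} states the problem and proves two tools. Section~\ref{sec:results} constructs the networks and proves their stability. Section~\ref{sec:prob} treats the probability of coexistence and lists what remains open.

\section{Random Magnitudes in the Generalized Lotka--Volterra System}\label{sec:model}

An \emph{ecological network} is a choice of signs for all $a_i$ and $b_{il}$, with $b_{ii}>0$. Species $i$ is \emph{growing} if $a_i>0$ and \emph{dying} otherwise. A pair $i\neq l$ is \emph{competitive} if $b_{il},b_{li}>0$ and \emph{mutualistic} if $b_{il},b_{li}<0$. Species $i$ \emph{preys on} $l$ if $b_{il}<0<b_{li}$. A vector $\bx>0$ with $\bB\bx=\ba$ is a \emph{feasible} equilibrium. We call it \emph{stable} if $-\diag(\bx)\bB$ is Hurwitz, that is, if
\begin{equation}\label{eq:hurwitz}
\bB+z\diag(\bx)^{-1}\quad\text{is invertible whenever }\re z\geq0 .
\end{equation}

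Let $\xi$ be a random variable with values in $(0,1]$, mean $\mu$ and standard deviation $\nu$. Any bounded strength distribution has this form after rescaling. For a sign matrix $\sigma=(\sigma_{il})$, put $\bB^\sigma=(\sigma_{il}\xi_{il})$, where the $\xi_{il}$ are independent copies of $\xi$. The uniform distribution has $\nu/\mu=1/\sqrt3<2/\pi$.

\begin{problem}\label{prob}
Decide whether there are, for all large $n$, a sign matrix $\sigma$ and a vector $\bx>0$ such that $-\diag(\bx)\bB^\sigma$ is Hurwitz with probability bounded away from zero.
\end{problem}

\begin{example}[Two mutualistic predators]\label{ex}
Passing to the orthonormal basis $\be_1,(\be_2\pm\be_3)/\sqrt2$ transforms
\[
\bB=\begin{pmatrix}1&1&1\\-1&1&-1\\-1&-1&1\end{pmatrix}
\qquad\text{into}\qquad
\begin{pmatrix}1&\sqrt2&0\\-\sqrt2&0&0\\0&0&2\end{pmatrix}.
\]
If $x_2=x_3$, this change of basis commutes with $\diag(\bx)$, so the equilibrium is stable. The total predator population has no net self-regulation and is regulated through the prey.
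\end{example}

Our networks extend this example. We make the mean interaction matrix sparse by changing basis within groups of equally abundant species.

\subsection{Tools from Matrix Analysis and Probability}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The changes of basis use nearly flat orthogonal matrices, studied by Jaming and Matolcsi \cite{JM}. We recall the construction.

\begin{lemma}\label{lem:flat}
There are orthogonal $t\times t$ matrices $Q_t$ whose entries all have modulus $(1+o(1))/\sqrt t$, uniformly as $t\to\infty$.
\end{lemma}

\begin{proof}
Craigen \cite{Craigen} proved that for odd $p\geq3$ there is a Hadamard matrix of order $2^sp$ with $s=4\lceil\frac16\log_2\frac{p-1}2\rceil+2$. By doubling, there is one of order $2^sp$ for every integer $p\geq1$ with $2^s\geq64p^{2/3}$. Take $64t^{2/5}\leq2^s<128t^{2/5}$ and $p=\lceil t/2^s\rceil$. This gives a Hadamard order $t+d$ with $0\leq d=O(t^{2/5})$.

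Normalize this matrix to be orthogonal, and write it as $H=(H_{ab})_{a,b=1,2}$ with $H_{11}$ of size $d\times d$. Then $\|H_{11}\|\leq d/\sqrt t=o(1)$. For large $t$ put $Q_t=H_{22}+H_{21}(I-H_{11})^{-1}H_{12}$. If $u=(I-H_{11})^{-1}H_{12}v$, then $H$ maps $(u,v)$ to $(u,Q_tv)$, so $Q_t$ is orthogonal. Its entries differ from those of $H_{22}$ by $O(d/t)=o(t^{-1/2})$. For small $t$ take any orthogonal matrix.
\end{proof}

The next lemma is the form of the Frobenius criterion that we need. It allows unequal variances, and it allows $\|Z^{-1}\|$ to be much larger than the usual scale $k^{-1/2}$.

\begin{lemma}\label{lem:noise}
Fix $0<\eta<1/4$ and $\kappa\geq1$. Let $N$ be a real $k\times k$ matrix with independent centered entries of modulus at most $\kappa$ and variance at most $1$. Let $Z$ be a deterministic invertible complex matrix with
\[
\|Z^{-1}\|_F^2\leq1-4\eta,\qquad\|Z^{-1}\|\leq k^{-1/10}.
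\]
If $k$ is large in terms of $\eta$ and $\kappa$, then with probability at least $1-e^{-c\log^2k}$ the matrix $Z+N$ is invertible and $\|(Z+N)^{-1}\|\leq\eta^{-1/2}k^{-1/24}$. Here $c=c(\eta,\kappa)>0$.
\end{lemma}

\begin{proof}
We add the rows $N_1,\dots,N_k$ of $N$ one at a time. Put $Z_i=Z+\sum_{l\leq i}\be_lN_l$ and, while $Z_i$ is invertible,
\[
H_i=Z_i^{-1}\Big(\eta I+\sum_{l>i}\be_l\be_l^T\Big)(Z_i^{-1})^*.
\]
Then $\tr H_0\leq1-3\eta$ and $\|H_0\|_F^2\leq2k^{-1/5}$. We show that, with the stated probability, all $H_i$ satisfy
\begin{equation}\label{eq:boot}
\tr H_i\leq1-2\eta,\qquad\|H_i\|_F^2\leq k^{-1/6}.
\end{equation}
The case $i=k$ gives the lemma.

Suppose that $H=H_{i-1}$ satisfies \eqref{eq:boot}. Put $y=Z_{i-1}^{-1}\be_i$, $\alpha_i=|y|^2$ and $G=H-yy^*\succeq0$. Then $\alpha_i\leq\|H\|_F\leq k^{-1/12}$ and $\|G\|_F\leq\|H\|_F$. Call step $i$ \emph{good} if $|N_iy|\leq\eta/4$ and $N_iGN_i^T\leq1-3\eta/2$. Given the earlier rows, the last quadratic form has mean at most $\tr G\leq1-2\eta$. By the Hoeffding and Hanson--Wright inequalities \cite{Ver}, the step is good except with probability $Ce^{-ck^{1/12}}$.

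For a good step put $\theta=(1+N_iy)^{-1}$. Then $Z_i^{-1}=(I-\theta yN_i)Z_{i-1}^{-1}$ and $|\theta|^2N_iGN_i^T\leq1-\eta$. With $F=\theta yN_iG+(\theta yN_iG)^*$ we obtain
\[
0\preceq H_i=G-F+|\theta|^2(N_iGN_i^T)\,yy^*\preceq H-F-\eta yy^* .
\]
In particular $\|H_i\|_F\leq\|H-F\|_F$. Since $|\theta|\leq2$ and $|\theta-1|\leq2|N_iy|$, it follows that
\begin{equation}\label{eq:incr}
\tr H_i\leq\tr H-\eta\alpha_i+k^{-1/12}U_i,\qquad\|H_i\|_F^2\leq e^{V_i}\|H\|_F^2,
\end{equation}
where
\begin{align*}
U_i&=k^{1/12}\big(-2\re N_iGy+4|N_iy|\,|N_iGy|\big),\\
V_i&=\|H\|_F^{-2}\big(-4\re N_iGHy+8|N_iy|\,|N_iGHy|+16\alpha_i|N_iG|^2\big).
\end{align*}
We stop after the first step that is not good or that violates \eqref{eq:boot}. All later $U_i,V_i,\alpha_i$ are set to zero.

Condition on the earlier rows. For each unit vector $v$, the variable $N_iv$ is sub-Gaussian with constant $O(\kappa)$. Hence $U_i$ and $V_i$ both have the form $N_iu+\alpha_iY$, where $u$ is a fixed real vector with $|u|\leq4\sqrt{\alpha_i}$, and $Y\geq0$ satisfies $\E e^{cY}\leq2$. The Cauchy--Schwarz and Jensen inequalities give
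\[
\E e^{qU_i},\ \E e^{qV_i}\leq e^{C_1q^2\alpha_i}\qquad\text{for }1\leq q\leq\log k .
\]
By the maximal inequality for nonnegative supermartingales, with probability at least $1-2e^{-q^2}$ we have, for all $m$,
\[
\sum_{i\leq m}U_i,\ \sum_{i\leq m}V_i\leq q(1+C_1S_m),\qquad\text{where }S_m=\sum_{i\leq m}\alpha_i .
\]
Assume this, and assume that every step taken is good. Summing the first inequality in \eqref{eq:incr} gives $\tr H_m+\eta S_m/2\leq1-2\eta$ for large $k$. Thus $S_m\leq2/\eta$, and the second inequality gives $\|H_m\|_F^2\leq2k^{-1/5}e^{q(1+2C_1/\eta)}$. Take $q=c'\log k$ with $c'$ small. Then \eqref{eq:boot} is never violated, and the process runs to $i=k$.
\end{proof}

\section{Results on Stable Ecologies}\label{sec:results}

We solve Problem~\ref{prob} in three stages. We first build a sparse matrix $\Gamma$ and turn it into a dense matrix $A$ with entries in $[-1,1]$. We then bound the resolvent of $A$ on the right half-plane. Finally we round $A$ to a sign matrix and add the random magnitudes.

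\subsection{Networks Obtained by Splitting Edges}

Fix $0<\eps\leq1/100$. Put $T_0=0$ and $T_j=T_{j-1}+\max\{1,\lfloor\eps T_{j-1}\rfloor\}$. Then $T_j\asymp(1+\eps)^j$ for $j\geq1$, with constants depending on $\eps$. We call the indices $1,2,\dots$ \emph{vertices} and divide them into consecutive \emph{cells}, where cell $t$ has $t$ elements. \emph{Level} $j$ consists of the cells $T_{j-1}<t\leq T_j$. Let $k_j$ be the number of vertices in the first $j$ levels.

\paragraph{Edges and splitting.}
An \emph{edge} $(r,c)$ is a nonzero entry of $\Gamma$ in row $r$ and column $c$. Its \emph{weight} is the value of that entry, and its \emph{type} is the pair of cells containing $r$ and $c$. An edge is \emph{alive} when it is created. To \emph{split} an alive edge $(r,c)$ by a new vertex $v$ is to create the edges $(r,v)$ and $(v,c)$ and to declare $(r,c)$ \emph{dead}. Dead edges keep their weights.

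\paragraph{Construction of level $j$.}
Write $T=T_{j-1}$ and $\Delta=T_j-T$.
\begin{enumerate}
\item For $1\leq p\leq\Delta$, split each alive edge of type $(s,t)$ with $s,t\leq T$ and $s+t=T+\Delta+1-p$ by its own vertex of cell $T+p$.
\item For $1\leq q<\Delta$ and $1\leq p\leq\Delta$, take the edge of type $(\Delta+q,T+p)$ created in step 1. Split it by a new vertex of cell $T+p'$, where $1\leq p'\leq\Delta$ and $p'\equiv p+q\pmod\Delta$. The edges split in this step are called \emph{transient}.
\item In each new cell, use one further vertex $v$ to create a loop $(v,v)$.
\end{enumerate}
Loops have weight $1$. When $(r,c)$ is split by $v$, the edge $(v,c)$ has weight $-1$, and $(r,v)$ has the sign of $(r,c)$. The modulus of $(r,v)$ is $1/2$ if it is transient or is created in step 2, and $1$ otherwise.

For $\Delta=1$, an edge of type $(s,t)$ is replaced by edges of types $(s,s+t)$ and $(s+t,t)$. This is the rule of the Calkin--Wilf tree \cite{CW}. The reversed order in step 1 and the extra splits in step 2 let many cells share one level. This keeps the number of levels logarithmic.

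For an alive edge $e=(r,v)$ created by splitting with $v$, we call row $r$ its \emph{stem} and column $v$ its \emph{tip}. For $e=(v,c)$, the stem is column $c$ and the tip is row $v$. For a loop, either choice will do. As long as $e$ is alive, its tip contains no other edge. Let $s_e$ and $t_e$ be the cells of the stem and the tip, and let $d_e$ be the number of dead edges in the stem.

\begin{lemma}\label{lem:comb}
The construction uses every vertex of level $j$ exactly once. After level $j$ is built, the following hold with $T=T_j$.
\begin{enumerate}
\item[(i)] Every row and column contains exactly one alive edge, and at most $2j$ edges. There is exactly one alive edge of each type $(s,t)$ with $s,t\leq T<s+t$, and there are no others. Consequently $\sum_{e\text{ alive}}1/(s_et_e)<\pi^2/6$.
\item[(ii)] Each type carries no edge, one edge of modulus $1$, or two edges of modulus $1/2$. Each type with $2\eps T<s,t\leq T$ carries one edge of modulus $1$.
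\item[(iii)] If $e$ is alive and $d_e\geq1$, then $t_e\geq T/3$ and $d_e\leq24t_e/s_e$. If also $s_e>2\eps T$, then $d_e\leq t_e/(s_e-\eps T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction and write $T'=T_{j-1}=T-\Delta$. In step 1, cell $T'+p$ splits $T'-\Delta+p$ edges. It thereby creates one edge of each type $(s,T'+p)$ and $(T'+p,s)$ with $\Delta-p<s\leq T'$. The lower bound on $s$ says that $s+T'+p>T$. Step 2 replaces each transient edge by one of the same type, as $p$ runs over its range. It also creates one edge of each type $(T'+p',T'+p)$ with $p'\neq p$. Step 3 supplies the types with $p'=p$. Cell $T'+p$ uses $(T'-\Delta+p)+(\Delta-1)+1=T'+p$ vertices, as required.

Splitting preserves the property that each row and column has one alive edge, and a level adds at most two edges to any row or column. For the sum in (i), we have
\[
\sum_{s,t\leq T<s+t}\frac1{st}=\sum_{t\leq T}\frac1{t^2}.
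\]
Indeed, passing from $T-1$ to $T$ adds $T^{-2}+\frac2T\sum_{s<T}\frac1s$ to the left side and removes $\sum_{s<T}\frac1{s(T-s)}=\frac2T\sum_{s<T}\frac1s$. This proves (i). A new type is empty or doubly occupied only if $\Delta\geq2$ and one of its cells is less than $2\Delta\leq2\eps T$. This proves (ii).

For (iii), put $s=s_e$ and $d=d_e$. List the edges of the stem in order of creation, and let $t_0,\dots,t_d=t_e$ be the cells of their other endpoints. Two cells of one level differ by at most $\eps T$. Hence $t_i\geq s-\eps T$ for $i\geq1$, and $s+t_e>T$ gives $t_e\geq T/3$.

If edge $i<d$ is not transient, it is split in the level containing cell $s+t_i$. Thus $t_{i+1}\geq t_i+s-\eps T$. A transient edge has its row in a cell below $2\eps T$, and it is the first edge of its column. So for $s>2\eps T$ only edge $0$ can be transient, and $t_e\geq d(s-\eps T)$.

For general $s$, delete the transient edges from the list and renumber. This removes at most half of the edges. Now cell $t_{i+2}$ lies in a later level than cell $s+t_i$, so $t_{i+2}>t_i+s$. Therefore $d\leq2(2T/s+2)\leq8T/s\leq24t_e/s$.
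\end{proof}

\paragraph{The last level.}
To obtain exactly $n$ vertices for a large $n$, choose $J$ maximal with $k_{J-1}+T_{J-1}\leq n$, and build the first $J-1$ levels as above. With $T=T_{J-1}$, the number $n-k_{J-1}$ of remaining vertices lies between $T$ and $2\eps T^2$. Divide them as equally as possible into $\lceil2(n-k_{J-1})/T\rceil\leq5\eps T$ cells. These have sizes between $T/4$ and $2T/3$. The vertices of the $p$-th new cell split distinct alive edges with $s,t\leq T$ and $s+t=T+p$; there are $T-p+1$ such edges. All new edges have modulus $1$, with the signs given above. These cells form level $J$, and we put $k_J=n$. Each new type carries at most one edge.

\paragraph{The dense matrix.}
Let $Q$ be block diagonal, with the block $Q_t$ of Lemma~\ref{lem:flat} on each cell of size $t$. For a vertex $i$ in such a cell, let $1/\omega_i$ be the largest modulus of an entry of $Q_t$. Then $\omega_i\geq1$, $\omega_i^2\asymp t$, and $\omega_i^2/t\to1$ as $t\to\infty$. Define
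\[
\Omega=\diag(\omega_i),\qquad A=\Omega Q\,\Gamma\,Q^T\Omega .
\]
The use of Hadamard bases on cells to flatten a sparse structure also appears in the construction of mutually unbiased bases by Wocjan and Beth \cite{WB}.

An edge of weight $w$ contributes a rank-one matrix to the block of $A$ given by its type. The entries of this contribution have modulus at most $|w|$. By Lemma~\ref{lem:comb}(ii), all entries of $A$ lie in $[-1,1]$. Moreover, for $T=T_j$ with $j<J$,
\begin{equation}\label{eq:flat}
|A_{il}|=1-o(1)\ \text{ as }T\to\infty,\quad\text{uniformly for $i,l$ in cells of }(2\eps T,T].
\end{equation}
The only edges within a cell are loops, so $A_{ii}\geq0$. The first two cells give Example~\ref{ex} when $Q_2$ is the normalized Hadamard matrix.

\subsection{Stability of the Mean Matrix}

Let $P_l$ be the coordinate projection onto level $l$. In the next result, $g$ is the ratio between the time scales of consecutive levels. The weights $\lambda_i$ will absorb the rounding noise on the entries not covered by \eqref{eq:flat}.

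\begin{proposition}\label{prop:mean}
Let $L\geq1$, and let $g$ exceed a sufficiently large absolute constant. Let $1\leq j\leq J'\leq J$, and restrict all matrices to the first $J'$ levels. Suppose that the numbers $\zeta_l$ satisfy $\re\zeta_l\geq0$ and
\begin{equation}\label{eq:zeta}
|\zeta_l|\leq g^{\,l-j+1/2}\quad(l<j),\qquad|\zeta_l|\geq g^{\,l-j-1/2}\quad(l>j).
\end{equation}
Put $T=T_{j-1}$. Let $\lambda_i=1$ if the cell of $i$ lies in $(\sqrt\eps\,T,T]$, and $\lambda_i=L$ otherwise. Let $W=\diag(\lambda_i/\omega_i)$. Then $R=W(\Gamma+\sum_l\zeta_lP_l)^{-1}W$ exists, and
\[
\|R\|_F\leq C_L,\qquad\|R\|\leq C_{L,\eps}(T+1)^{-1/2}.
\]
If $T$ is large in terms of $\eps$, then
\begin{equation}\label{eq:pi}
\|R\|_F\leq\frac\pi2+C_L\big(\sqrt\eps+g^{-1/4}\big).
\end{equation}
The constants depend only on their subscripts.
\end{proposition}

\begin{proof}
For $l\leq j$ put $\Gamma_l=\Gamma+\sum_{l'\geq l}\zeta_{l'}P_{l'}$. We estimate $\Gamma_j^{-1}$ first and then decrease $l$ to $1$.

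\medskip\noindent\emph{Step 1: block decomposition.}
Fix $l\leq j$. A \emph{root} is an edge alive just before level $l$, or a loop created in level $l$ or later. The block $M_e$ of a root $e$ consists of $e$, all edges descending from $e$ by splitting, and the diagonal terms $\zeta_{l'}$ at the splitting vertices. For a loop created in a level $l'\geq l$, it also contains the term $\zeta_{l'}$ at the vertex of the loop. These blocks are square. Their row sets partition the vertices, and so do their column sets. Thus $\Gamma_l=M+D$, where $M=\bigoplus_eM_e$ and $D$ consists of the edges that died before level $l$.

Among the rows and columns of a block, only the stem of its root can meet $D$. Consequently $DGD=0$ for every $G=\bigoplus_eG_e$ with the block shape of $M^T$. If $M$ is invertible, this gives
\begin{equation}\label{eq:inverse}
(M+D)^{-1}=M^{-1}-M^{-1}DM^{-1}.
\end{equation}

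Let $G$ and $G'$ have this shape. Distinct edges of $D$ join distinct ordered pairs of different blocks. Hence $GDG'$ vanishes on the blocks of $G$, and
\begin{equation}\label{eq:dead}
\|WGDG'W\|_F^2\leq\sum_{(r,c)\in D}|WG\be_r|^2\,|\be_c^TG'W|^2 .
\end{equation}
Let $\beta(G)$ be the largest of $|G\be_r|$ and $|\be_c^TG|$ over the edges $(r,c)$ alive just before level $l$.

If a root has type $(s,t)$, then $W^2\leq C_L/s$ on the rows of its block, and $W^2\leq C_L/t$ on the columns. So in \eqref{eq:dead}, the factor belonging to the stem of $e$ is at most $C_L\beta^2/t_e$, with $\beta=\beta(G)$ or $\beta(G')$. By Lemma~\ref{lem:comb}, the sums $\sum_e1/(s_et_e)$ and $\sum_ed_e/t_e^2$ are bounded by absolute constants. Using $2/(t_et_f)\leq t_e^{-2}+t_f^{-2}$, we obtain
\begin{equation}\label{eq:crude}
\|WGW\|_F\leq C_L\max_e\|G_e\|_F,\qquad\|WGDG'W\|_F\leq C_L\,\beta(G)\beta(G').
\end{equation}
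The same bounds hold for the operator norms of the left sides, with $C_L$ replaced by $C_{L,\eps}(T_{l-1}+1)^{-1/2}$. For the first, use $s_et_e\geq\max\{1,T_{l-1}\}$. For the second, note that the vectors $WG\be_r$ in \eqref{eq:dead} have disjoint supports, as do the vectors $\be_c^TG'W$. Then use $t_e\geq T_{l-1}/3$ and $\|D\|\leq2l$.

\medskip\noindent\emph{Step 2: the blocks for $l=j$.}
The \emph{head} of $M_e$ is obtained by deleting the splitting vertices of levels later than $j$. Up to the sign of its first row, it is one of
\[
(w),\qquad(1+\zeta),\qquad
\begin{pmatrix}w&1\\-1&\zeta\end{pmatrix},\qquad
\begin{pmatrix}w&\frac12&\frac12\\-1&\zeta&0\\0&-1&\zeta\end{pmatrix},
\]
where $w\in\{\frac12,1\}$ and $\re\zeta\geq0$. The determinants are $w$, $1+\zeta$, $w\zeta+1$ and $w\zeta^2+\frac12\zeta+\frac12$. None of them vanishes for $\re\zeta\geq0$, and no cofactor has higher degree than its determinant. So the inverses of the heads are bounded by an absolute constant.

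A block has at most $2\cdot3^m$ splitting vertices in level $j+m$, and each is created together with two edges. Multiply the row and the column of each deleted vertex by $|\zeta_{j+m}|^{-1/2}$. The block becomes the direct sum of its head and a unitary diagonal matrix, plus an error. By \eqref{eq:zeta}, the entries of the error have total modulus at most $\sum_{m\geq1}4\cdot3^mg^{1/4-m/2}=O(g^{-1/4})$. Inverting and undoing the scaling, we find
\begin{equation}\label{eq:head}
\big\|M_e^{-1}-(\text{head})^{-1}\oplus0\big\|_F=O(g^{-1/4}).
\end{equation}
By \eqref{eq:inverse} and \eqref{eq:crude}, the matrix $W\Gamma_j^{-1}W$ satisfies the first two bounds of the proposition.

\medskip\noindent\emph{Step 3: the constant $\pi/2$.}
Keep $l=j$, put $G=M^{-1}$, and let $T$ be large. For a root $e$, let $p_e=|WG\be_r|^2$ if its stem is row $r$, and $p_e=|\be_c^TGW|^2$ if its stem is column $c$. By \eqref{eq:inverse}, \eqref{eq:dead} and the inequality $2p_ep_f\leq p_e^2+p_f^2$,
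\begin{equation}\label{eq:sum}
\|W\Gamma_j^{-1}W\|_F^2\leq\sum_e\Big(\|WG_eW\|_F^2+\tfrac12d_ep_e^2\Big).
\end{equation}
The loops created in level $j$ or later have $d_e=0$ and contribute $O_L(1/T)$ in total. Call one of the other roots \emph{regular} if it is not split in level $j$ and $s_e,t_e>\sqrt\eps\,T$.

A regular root has head $(\pm1)$. By \eqref{eq:head} and Lemma~\ref{lem:comb}(iii), its term in \eqref{eq:sum} is at most
\[
\big(1+o(1)+C_Lg^{-1/4}\big)\Big(\frac1{s_et_e}+\frac1{2t_e(s_e-\eps T)}\Big)
\leq\Big(\frac32+C_L\big(\sqrt\eps+g^{-1/4}\big)\Big)\frac1{s_et_e}.
\]

The term of any remaining root is at most $C_L/(s_et_e)$, and $\max\{s_e,t_e\}>T/2$. For each $s\leq\sqrt\eps\,T$, there are $2s$ roots with smaller cell $s$. So the sum of $1/(s_et_e)$ over all these roots is at most $4\sqrt\eps$. The other irregular roots are split in level $j$. There are at most $2\eps T^2$ of them, and each has $s_et_e\geq\sqrt\eps\,T^2/2$. They contribute at most another $4\sqrt\eps$.

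By Lemma~\ref{lem:comb}(i), the right side of \eqref{eq:sum} is therefore at most $\frac32\cdot\frac{\pi^2}6+C_L(\sqrt\eps+g^{-1/4})$. So $W\Gamma_j^{-1}W$ satisfies \eqref{eq:pi}.

\medskip\noindent\emph{Step 4: the earlier levels.}
Let $\beta_l=\beta(M^{-1})$ for the decomposition at level $l$. By Step 2, $\beta_j\leq b$ for an absolute constant $b\geq1$. We prove by descending induction that the blocks at level $l$ are invertible and that $\beta_l\leq b+1$.

Let $l<j$. For a root $e$ at level $l$, let $M_e^0$ be $M_e$ with $\zeta_l$ replaced by $0$. Then $\Gamma_{l+1}=\bigoplus_eM_e^0+D$. The blocks $M_e$ and $M_e^0$ differ only if $e$ is split in level $l$ or is a loop created there.

Suppose that $e=(r,c)$ is split in level $l$. Then $M_e^0=M'+D'$. Here $M'$ is the direct sum of the blocks of the two or three descendants of $e$ that are alive after level $l$. The matrix $D'$ consists of $e$ and possibly one transient edge. As in Step 1,
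\[
(M_e^0)^{-1}=G'-G'D'G',\qquad G'=(M')^{-1}.
\]
No block of $M'$ meets $D'$ in both a row and a column. Hence $D'G'\be_r=0$ and $\be_c^TG'D'=0$. So column $r$ and row $c$ of $(M_e^0)^{-1}$ are those of $G'$, and have norm at most $\beta_{l+1}$.

Now let $v$ be a vertex of level $l$ in this block. Row $v$, column $v$, and every row or column meeting $D'$ contains one of the alive descendants. Therefore column $v$ and row $v$ of $(M_e^0)^{-1}$ have norm at most $\beta_{l+1}+2\beta_{l+1}^2$. This bound also holds when $e=(v,v)$ is a loop created in level $l$, since $M_e^0$ is then its block at level $l+1$.

In both cases $M_e=M_e^0+\zeta_lVV^T$, where the columns of $V$ are at most two such vectors $\be_v$. The Woodbury formula shows that $M_e$ is invertible and
\[
\|M_e^{-1}-(M_e^0)^{-1}\|_F\leq C|\zeta_l|,
\]
with an absolute constant $C$. Thus $\beta_l\leq\beta_{l+1}+C|\zeta_l|$. Since $\sum_{l<j}|\zeta_l|\leq2g^{-1/2}$, the induction closes.

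Apply \eqref{eq:inverse} to $\Gamma_l$ and to $\Gamma_{l+1}$, using the decomposition at level $l$ for both, and subtract. By \eqref{eq:crude} and its operator norm version,
\[
\|W(\Gamma_l^{-1}-\Gamma_{l+1}^{-1})W\|_F\leq C_L|\zeta_l|,\qquad
\|W(\Gamma_l^{-1}-\Gamma_{l+1}^{-1})W\|\leq\frac{C_{L,\eps}|\zeta_l|}{\sqrt{T_{l-1}+1}} .
\]
We have $T+1\leq2^{j-l}(T_{l-1}+1)$. Summing over $l<j$ with \eqref{eq:zeta} transfers all three bounds from $\Gamma_j$ to $\Gamma_1$.
\end{proof}

\subsection{Stability with Random Magnitudes}

Assume from now on that $\nu<2\mu/\pi$. Fix $\tau$ with $\nu<\tau<2\mu/\pi$, and put $L=1/\tau$. Let $K\geq1$ be at least $1/\mu$ times the bound on $\|R\|_F$ that Proposition~\ref{prop:mean} gives when all $\lambda_i=1$. Choose $\eps$ small, $g$ large and $\eta>0$ so that
\begin{equation}\label{eq:choice}
\frac{\tau^2}{\mu^2}\Big(\frac\pi2+C_L\big(\sqrt\eps+g^{-1/4}\big)\Big)^2\leq1-4\eta,
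\qquad\frac{3K}\mu\sum_{l\geq3}\Big(\frac9{\sqrt g}\Big)^l<1 .
\end{equation}
Constants below may depend on these choices.

\paragraph{Abundances.}
Let $0<h_1\leq g$, and put $h_l=g^l$ for $l\geq2$. For $i$ in level $l$, set $x_i=1/(h_l\omega_i^2)$, and write $X=\diag(\bx)$. Then
\begin{equation}\label{eq:conj}
A+zX^{-1}=\Omega Q\Big(\Gamma+\sum_lzh_lP_l\Big)Q^T\Omega .
\end{equation}
In level $l$ we have $i\asymp(1+\eps)^{2l}$ and $\omega_i^2\asymp\sqrt i$. So the choice $h_1=g$ gives
\begin{equation}\label{eq:power}
x_i\asymp i^{-\gamma},\qquad\gamma=\frac12+\frac{\log g}{2\log(1+\eps)} .
\end{equation}
The freedom in $h_1$ is used only in Section~\ref{sec:prob}.

\paragraph{Signs.}
The \emph{core} is the leading $n_0\times n_0$ submatrix, where $n_0$ is a constant chosen below. For the positions $i\neq l$ outside the core, choose independent signs $\sigma_{il}$ with $\E\sigma_{il}=A_{il}$, independently of the magnitudes. Let $\bB^\circ$ have entries $\sigma_{il}\xi_{il}$ in these positions, and $\mu A_{il}$ on the core and on the diagonal. Thus $\E\bB^\circ=\mu A$.

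Call a real matrix \emph{admissible} if its entries lie in $[-1,1]$ and it has the form $\bB^\circ+E+E'$. Here we require $\|E\|\leq1/(2K)$, while $E'$ is diagonal, vanishes on the core, and has $\|E'\|\leq1$.

\begin{proposition}\label{prop:random}
For every $\delta>0$ there is $n_0$ with the following property. For all large $n$ and each fixed $h_1\in(0,g]$, with probability at least $1-\delta$ over the signs and magnitudes, every admissible $\bB$ has $-X\bB$ Hurwitz and $\|\bB^{-1}\|\leq2K$.
\end{proposition}

\begin{proof}
For $\re z\geq0$, let $j(z)$ be the largest $j\leq J$ with $|z|h_j\leq\sqrt g$, and let $j(z)=1$ if there is none. Then $\zeta_l=zh_l$ satisfies \eqref{eq:zeta} with $j=j(z)$. Put $m_j=k_{\min\{2j,J\}}$, and write $[\,\cdot\,]_j$ for the leading $m_j\times m_j$ submatrix. We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:trunc}
\big\|[\bB+\mu zX^{-1}]_{j(z)}^{-1}\big\|\leq2K\qquad\text{for all admissible $\bB$ and all $z$ with }\re z\geq0 .
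\end{equation}

Take $n_0=k_{2j_0}$ with $j_0$ large. If $j(z)\leq j_0$, the submatrix lies in the core. By \eqref{eq:conj} and the choice of $K$, the inverse of $[\mu A+\mu zX^{-1}]_{j(z)}$ has norm at most $K$. Adding $E$ gives \eqref{eq:trunc}.

Now fix $z$ with $j=j(z)>j_0$. Let $\Lambda=\diag(\lambda_i)$, with the weights of Proposition~\ref{prop:mean}, and put
\[
Z=\frac\mu\tau\Lambda^{-1}[A+zX^{-1}]_j\Lambda^{-1},\qquad
N=\frac1\tau\Lambda^{-1}[\bB^\circ-\mu A]_j\Lambda^{-1}.
\]
A random entry of $\bB^\circ$ has variance $\nu^2+\mu^2(1-A_{il}^2)\leq1$. If $\lambda_i=\lambda_l=1$ and $j_0$ is large, this variance is at most $\tau^2$ by \eqref{eq:flat}. Otherwise $\tau\lambda_i\lambda_l\geq1$. So the entries of $N$ have variance at most $1$. They are also independent, centered and bounded by $2/\tau$.

By \eqref{eq:conj}, \eqref{eq:pi} and \eqref{eq:choice}, we have $\|Z^{-1}\|_F^2\leq1-4\eta$. Since $m_j=O(T_{j-1}^4)$, Proposition~\ref{prop:mean} also gives $\|Z^{-1}\|=O(m_j^{-1/8})$. For large $j_0$, Lemma~\ref{lem:noise} yields
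\begin{equation}\label{eq:point}
\big\|[\bB^\circ+\mu zX^{-1}]_j^{-1}\big\|\leq\tfrac1{10}
\end{equation}
except with probability $e^{-c\log^2m_j}$.

The set $\{z:j(z)=j\}$ lies in the disc $|z|\leq g^{1/2-j}$, and $\|[X^{-1}]_j\|\leq g^{2j}m_j$. Choose a net in this set with spacing $g^{-2j}/m_j$. It has at most $m_j^C$ points, because $j=O(\log m_j)$. Since $m_j\geq k_j$ and $k_j$ grows geometrically, we can choose $j_0$ so that \eqref{eq:point} holds at all net points, for all $j>j_0$, with probability at least $1-\delta$. Moving from a net point to $z$, and from $\bB^\circ$ to $\bB$, changes the matrix by at most $3$ in norm. This proves \eqref{eq:trunc}.

Assume \eqref{eq:trunc}, and suppose that $(\bB+\mu zX^{-1})u=0$ with $\re z\geq0$. Put $j=j(z)$ and write $u=(u',u'')$, where $u'$ consists of the first $m_j$ coordinates. The first $m_j$ equations give $\|u'\|_1\leq2Km_j\|u''\|_1$. If $i$ lies in a level $l>2j$, then $|z|/x_i\geq g^{l-j-1/2}\geq g^{l/2}$. So equation $i$ gives $|u_i|\leq\mu^{-1}g^{-l/2}\|u\|_1$. Since $m_j\leq k_l\leq3^l$ for these levels,
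\[
\|u\|_1\leq3Km_j\|u''\|_1\leq\frac{3K}\mu\sum_{l>2j}9^lg^{-l/2}\,\|u\|_1 .
\]
By \eqref{eq:choice}, $u=0$. Hence \eqref{eq:hurwitz} holds. Finally $j(0)=J$, so \eqref{eq:trunc} at $z=0$ gives $\|\bB^{-1}\|\leq2K$.
\end{proof}

Given $n_0$, fix a nonempty open set $\mathcal U$ of $n_0\times n_0$ matrices within distance $1/(4K)$ of the core of $\mu A$. Since $|A_{il}|\leq1$ and $A_{ii}\geq0$, we may require that these matrices have entries of modulus in $(0,\mu)$ and a common sign pattern with positive diagonal. We complete the sign matrix $\sigma$ by using this pattern on the core and $+1$ on the diagonal.

We call $\sigma$ \emph{balanced} if $\|\sigma\|\leq n^{2/3}$ and $|\tr\sigma^2|\leq n^{5/3}$.

\begin{lemma}\label{lem:balanced}
The random matrix $\sigma$ is balanced with probability $1-o(1)$. In a balanced network, the proportions of competitive, mutualistic and predator--prey pairs are $\frac14+o(1)$, $\frac14+o(1)$ and $\frac12+o(1)$.
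\end{lemma}

\begin{proof}
We have $\omega_i^2=O(\sqrt n)$ and $\|\Gamma\|\leq2J$, so $\|A\|=O(\sqrt n\log n)$. Also $\|\E\sigma-A\|=O(1)$. A matrix with independent centered bounded entries has norm $O(\sqrt n)$ with probability $1-o(1)$ \cite{Ver}. This bounds $\|\sigma\|$.

A product $\Gamma_{uv}\Gamma_{vu}$ is nonzero only for a loop, or for the two edges created by splitting a loop. There are $O(\sqrt n)$ loops, so $\tr A^2=\sum_{u,v}\omega_u^2\omega_v^2\Gamma_{uv}\Gamma_{vu}=O(n^{3/2})$. The variable $\tr\sigma^2$ has mean $\tr A^2+O(n)$ and variance $O(n^2)$, and Chebyshev's inequality bounds it.

Finally, let $n_c,n_m,n_p$ be the numbers of pairs of the three kinds. Then
\[
2(n_c-n_m)=\mathbf 1^T\sigma\mathbf 1-n,\qquad2(n_c+n_m-n_p)=\tr\sigma^2-n .
\]
For balanced $\sigma$, both quantities are $O(n^{5/3})$.
\end{proof}

We can now answer Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
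Let $\xi$ take values in $(0,1]$, with mean $\mu$ and standard deviation $\nu<2\mu/\pi$. There are $\gamma,C>0$ such that, for every $0<\delta<1$, there are an integer $n_0$ and a nonempty open set $\mathcal U$ of $n_0\times n_0$ matrices with the following property. For every large $n$ there are a balanced sign matrix $\sigma$ with positive diagonal, whose core has the sign pattern of every matrix in $\mathcal U$, and abundances with $C^{-1}i^{-\gamma}\leq x_i\leq Ci^{-\gamma}$, such that:
\begin{enumerate}
\item With probability at least $1-\delta$, the matrix $-\diag(\bx)\bB$ is Hurwitz for every $\bB$ obtained from $\bB^\sigma$ by replacing the core with an element of $\mathcal U$ and the other diagonal entries with arbitrary numbers in $[0,1]$.
\item If the support of $\xi$ contains $[0,\mu]$, then $-\diag(\bx)\bB^\sigma$ is Hurwitz with probability bounded below by a positive constant independent of $n$.
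\end{enumerate}
In particular, both conclusions hold when $\xi$ is uniform on $[0,1]$.
\end{theorem}

\begin{proof}
Take $h_1=g$, so that \eqref{eq:power} holds. Apply Proposition~\ref{prop:random} with $\delta/2$. By Markov's inequality, with probability at least $1/2$ over $\sigma$, the conditional probability of failure given $\sigma$ is at most $\delta$. By Lemma~\ref{lem:balanced}, we can fix such a $\sigma$ that is also balanced. All matrices in the first statement are admissible, which proves that statement.

The event in the first statement does not depend on the magnitudes in the core. Under the assumption on the support, the core of $\bB^\sigma$ lies in $\mathcal U$ with a positive probability that does not depend on $n$. This proves the second statement.
\end{proof}

\section{Network Arrangement and the Probability of Coexistence}\label{sec:prob}

We now let the growth rates be random as well, so that the equilibrium is no longer prescribed. In this section a network also includes the signs of $\ba$. All $|a_i|$ and $|b_{il}|$ are independent and uniform on $[0,1]$. As in \cite{Meng}, $\Pco(\sigma)$ is the probability that $\bB^{-1}\ba$ is feasible and stable.

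\begin{theorem}\label{thm:prob}
There are $C,c>0$ such that the following holds for every large $n$ and every integer $1\leq n_+\leq n$. There is a network $\sigma$ with $n_+$ growing species and balanced interactions such that
\[
\Pco(\sigma)\geq e^{-Cn\log n}.
\]
If $n_+\leq9n/10$, there is a network $\sigma'$ with the same numbers of growing species and of competitive, mutualistic and predator--prey pairs, such that
\[
0<\Pco(\sigma')\leq e^{-cn^2\log n}.
\]
\end{theorem}

\begin{proof}
Take $h_1=n^{-4}$, so that $x_1=n^4$ and $n^{-C}\leq x_i\leq1$ for $i\geq2$. Choose a balanced sign matrix $\sigma^0$ as in the proof of Theorem~\ref{thm:main}, with $\delta=1/2$, and put $\bB_0=\bB^{\sigma^0}$. With probability bounded away from zero, the conclusion of Proposition~\ref{prop:random} holds and the core of $\bB_0$ lies in $\mathcal U$. We may also require $\xi_{i1}\geq n^{-2}$ for all $i$, since this fails with probability at most $1/n$. Call the resulting event $\mathcal G$.

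Choose a diagonal $\pm1$ matrix $S$ so that the first column of $S\sigma^0S$ is positive in its first $n_+$ entries and negative in the others. Let $\sigma$ have interaction signs $S\sigma^0S$, which are again balanced, and growth signs equal to that column. Its interaction matrix is $\bB=S\bB_0S$. Consider the box
\[
\mathcal X=\Big\{\frac1{2n^4}(\theta_1x_1,\dots,\theta_nx_n):\ 1-n^{-2}\leq\theta_i\leq1\Big\},
\]
which has volume at least $e^{-Cn\log n}$.

On $\mathcal G$, the matrix $\diag(\theta)\bB_0$ lies within distance $1/n$ of $\bB_0$ and is admissible. Hence $-\diag(\mathbf y)\bB$ is Hurwitz for every $\mathbf y\in\mathcal X$. Moreover
\[
\frac1{4n^2}\leq|b_{i1}|y_1\leq\frac12,\qquad\sum_{l\geq2}|b_{il}|y_l\leq\frac1{2n^3}.
\]
So $\bB\mathcal X$ lies in the unit cube on which $\ba$ is uniformly distributed. Given $\bB$, the event $\ba\in\bB\mathcal X$ therefore has probability
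\[
|\det\bB|\operatorname{vol}\mathcal X\geq(2K)^{-n}\operatorname{vol}\mathcal X .
\]
This proves the first bound.

To construct $\sigma'$, put $m=2\lfloor n/40\rfloor$. Let species $1$ be growing and species $2,\dots,m+1$ be dying, and choose the other growth signs to match $n_+$. For $2\leq i\leq m+1$, let $i$ prey on $i-1$. Make every other pair that meets $\{2,\dots,m+1\}$ competitive, and let every other dying species prey on species $1$. This uses at most $n^2/20$ competitive pairs and at most $n$ predator--prey pairs. By Lemma~\ref{lem:balanced}, the remaining pairs can be assigned so that all three counts agree with those of $\sigma$.

This ecology is possible. Put $b_{ii}=1/4$ for all $i$, put $b_{il}=-1/2$ when $l$ is the prey assigned above to the dying species $i$, and set all other entries to zero. This matrix is triangular, so $-\bB$ is Hurwitz, and $\ba=\bB\mathbf 1$ has the required signs. A small perturbation gives an open set of parameters with pattern $\sigma'$ and a feasible stable equilibrium. Thus $\Pco(\sigma')>0$.

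Finally, suppose that parameters with pattern $\sigma'$ have a feasible equilibrium $\mathbf y$. For $2\leq i\leq m+1$, the only negative entry in row $i$ is $b_{i,i-1}$, and $a_i<0$. Hence
\[
\sum_{l\neq i-1}|b_{il}|\,y_l<y_{i-1}.
\]
Let $I$ consist of the $m/2$ most abundant species among $1,\dots,m$. For each of the $m/2$ rows with $i-1\in\{1,\dots,m\}\setminus I$, we obtain $\sum_{l\in I}|b_{il}|<1$. For a fixed $I$, these events are independent and each has probability $1/(m/2)!$. Summing over $I$ gives
\[
\Pco(\sigma')\leq2^m\big((m/2)!\big)^{-m/2}\leq e^{-cn^2\log n}.\qedhere
\]
\end{proof}

\begin{remark}
All stability statements above are local, and the constants are poor: the exponent $\gamma$ and the core are large, and the constant in Theorem~\ref{thm:main}(2) is very small. We do not know whether $n\log n$ is the best possible order in Theorem~\ref{thm:prob}. Nor do we know the largest coefficient of variation for which Theorem~\ref{thm:main} holds. Half-normal strengths, for which $\nu/\mu\approx0.756$, are not covered. The present method cannot reach $\nu/\mu\geq1$, because every invertible matrix with entries in $[-1,1]$ has an inverse of Frobenius norm at least $1$.
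\end{remark}

\end{document}
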